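# Arbitrarily slow convergence of the inverse Column-Updating method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopes and Martínez proved that the inverse Column-Updating method (ICUM) converges R-superlinearly if it converges Q-linearly and its matrices and their inverses are bounded. We study what follows from convergence alone, without restarts, at a root where the Jacobian is nonsingular and Lipschitz. For both of Broyden's methods, convergence implies superlinear convergence. For ICUM it does not. Let $n\ge4$ and let $\rho_i$ be any positive nonincreasing sequence with $\liminf\rho_{i+1}/\rho_i>3/4$. We construct a $C^2$ system, with Jacobian uniformly as close to the identity as desired, on which ICUM has errors asymptotic to $\rho_i$ at iterations $2i-1$ and $2i$. This happens from an open set of starting points, with the exact initial Jacobian. We also show that R-linear convergence of ICUM forces R-superlinear convergence if and only if $n\le2$, and that local Q-superlinear convergence fails already for $n=2$. For inverse rank-one updates with an angle condition, we characterize R-superlinear convergence and prove that it always has R-order at least $2^{1/(2n)}$.

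**Key words.** Nonlinear systems, quasi-Newton methods, inverse Column-Updating method, Broyden's method, rates of convergence.

## 1 Introduction

We are concerned with the iterative solution of

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J(x)$. A quasi-Newton method computes $x_{k+1}=x_k-H_kF(x_k)$, where $H_k=B_k^{-1}$ stands in for $J(x_k)^{-1}$. It is a *secant method* if

$$H_{k+1}y_k=s_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=F(x_{k+1})-F(x_k).$$

Broyden's [1965] "good" and "bad" methods are the basic least-change secant update (LCSU) methods. They converge Q-superlinearly from good initial data. See Broyden, Dennis and Moré [1973], Dennis and Moré [1974], Dennis and Walker [1981].

The inverse Column-Updating method (ICUM) of Martínez and Zambaldi [1992] lies outside that family. It satisfies the secant equation by changing a single column of $H_k$, the one indexed by an entry of $y_k$ of largest modulus. Its iterations are cheaper than Broyden's and it performs well in practice, but its theory is weaker. See the survey by Martínez [2000].

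Lopes and Martínez [1995] narrowed this gap. Using the finite termination theorem of Gay [1979], they proved R-superlinear convergence under three assumptions: the iterates converge Q-linearly, $H_k$ is bounded, and $H_k^{-1}$ is bounded. For $n=2$ they verified these assumptions locally. They summarize their main theorem by saying that a convergent ICUM sequence converges R-superlinearly. To our knowledge it has remained undecided whether this is true as it stands, and whether "R" can be replaced by "Q". At issue is whether ICUM is really less reliable than Broyden's method, or only harder to analyze.

We show that the difference is real. All the following statements concern unit steps, no restarts, and a root where the Jacobian is nonsingular and Lipschitz.

1. A convergent sequence of Broyden's good method converges Q-superlinearly, and one of his bad method converges R-superlinearly. No closeness of the initial data is needed.
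2. For $n\ge4$, ICUM can converge at any prescribed sufficiently slow rate (Theorem 3.1, our main result). The system is nearly linear, the initial Jacobian is exact, and the starting points fill an open set. From the same data Broyden's good method converges Q-superlinearly.
3. ICUM can converge R-linearly without converging R-superlinearly if and only if $n\ge3$.
4. ICUM is not locally Q-superlinearly convergent for any $n\ge2$.
5. In the theorem of Lopes and Martínez, convergence and boundedness of $H_k$ suffice, and they give R-order at least $2^{1/(2n)}$. This is the order Gay obtained for Broyden's method from good initial data.

The second statement resembles the theorem of Greenbaum, Pták and Strakoš [1996] on the convergence curves of GMRES, although the mechanism is unrelated. Fitting a function to a prescribed sequence of iterates is a known device; see Dai [2002] and Liu, Li and Wen [2026] for BFGS.

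Section 2 contains the positive results. The main construction is in Section 3. Dimensions three and two are treated in Section 4. Section 5 displays an example, and Section 6 lists conclusions and remaining questions.

## 2 The general algorithm when only convergence is assumed

Let $\Omega\subset\mathbb R^n$ be open and convex, $F\in C^1(\Omega)$, $x_*\in\Omega$ and $F(x_*)=0$. We assume that $A=J(x_*)$ is nonsingular and that

$$\|J(x)-A\|\le L\|x-x_*\|\qquad(x\in\Omega). \tag{2.1}$$

Unmarked norms are Euclidean, superscripts on vectors denote entries, and $e_1,\dots,e_n$ is the canonical basis. We write $f_k=F(x_k)$ and $\varepsilon_k=\|x_k-x_*\|$. The *R-factor* of a convergent sequence is $\limsup\varepsilon_k^{1/k}$. Convergence is R-linear if this number is less than 1, and R-superlinear if it is 0.

The following is the general algorithm of Lopes and Martínez [1995], with the value $\alpha=1$ included.

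**Algorithm 2.1.** Let $x_0\in\Omega$, a nonsingular $H_0$ and $\alpha\in(0,1]$ be given. For $k=0,1,2,\dots$:

*Step 1.* Set $s_k=-H_kf_k$, $x_{k+1}=x_k+s_k$ and $y_k=f_{k+1}-f_k$.

*Step 2.* Select a unit vector $u_k$ with

$$|u_k^Ty_k|\ge\alpha\|y_k\|>0,\qquad u_k^Tf_k\ne0. \tag{2.2}$$

*Step 3.* With $w_k=u_k/(u_k^Ty_k)$, set

$$H_{k+1}=H_k+(s_k-H_ky_k)w_k^T=H_k(I-f_{k+1}w_k^T). \tag{2.3}$$

Thus $H_{k+1}$ is the only matrix of the form $H_k+vu_k^T$ that satisfies the secant equation. ICUM takes $u_k=e_j$ with $|y_k^j|=\|y_k\|_\infty$, so that $\alpha=n^{-1/2}$. We call $j$ the *pivot* of step $k$. The case $\alpha=1$ is Broyden's bad method.

Since $1-w_k^Tf_{k+1}=-w_k^Tf_k$, formula (2.3) gives

$$\det H_{k+1}=-(w_k^Tf_k)\det H_k,\qquad s_{k+1}=-(w_k^Tf_k)(s_k-H_ky_k). \tag{2.4}$$

In particular, the second condition in (2.2) says that $H_{k+1}$ is nonsingular.

**Assumption A.** Algorithm 2.1 generates an infinite sequence in $\Omega$, and $x_k\to x_*$.

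In this section $k$ is large and $C$ denotes constants independent of $k$. Define

$$M_k=1+\max_{i\le k}\|H_i\|,\quad E_k=I-AH_k,\quad P_k=I-y_kw_k^T,\quad \eta_k=y_k-As_k,$$

$$z_k=A(s_k-H_ky_k)=E_ky_k-\eta_k,\qquad t_k=\|z_k\|/\|y_k\|.$$

By (2.1) and (2.3),

$$\|\eta_k\|\le C(\varepsilon_k+\varepsilon_{k+1})\|y_k\|\le\tfrac12\|y_k\|,\qquad E_{k+1}=E_kP_k+\eta_kw_k^T. \tag{2.5}$$

The matrix $P_k$ is a projection onto $u_k^\perp$, of norm at most $1/\alpha$. Hence

$$M_{k+1}\le CM_k,\qquad \limsup M_k^{1/k}\le1/\alpha,\qquad t_k\le CM_k. \tag{2.6}$$

The next lemma is a quantitative form of Gay's theorem. It needs no bound on $H_k^{-1}$ and no information about the lengths of the steps.

**Lemma 2.1.** *Under Assumption A, for $k$ large,*

$$t_kt_{k+1}\cdots t_{k+2n-1}\le CM_k^{2n}\max_{k\le i\le k+2n+1}\varepsilon_i.$$

**Proof.** Let $\theta$ be the maximum on the right, put $M=M_k$, and renumber so that $k=0$. We rescale the vectors $y_i$ to $g_i=c_iy_i$. Take $c_0=1/\|y_0\|$ and define $c_{i+1}$ by $c_{i+1}As_{i+1}=c_iz_i/M$, which is possible by (2.4). By (2.5) and (2.6), for $0\le i<2n$,

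$$g_{i+1}=M^{-1}E_ig_i+O(\theta),\qquad \frac{2t_i}{3M}\|g_i\|\le\|g_{i+1}\|\le C\|g_i\|. \tag{2.7}$$

So it suffices to prove that $g_{2n}=O(\theta)$. We claim that, for $j=0,\dots,n$, there is a subspace $V_j$ with

$$\dim V_j\le n-j,\qquad \operatorname{dist}(g_i,V_j)\le C_j\theta\quad(2j\le i\le2n).$$

Take $V_0=\mathbb R^n$. Suppose that $V_j$ has been found for some $j<n$, and put $\ell=2j$. If $\alpha\|g_\ell\|\le2C_j\theta$, then all later $g_i$ are $O(\theta)$ and we take $V_{j+1}=\{0\}$.

Otherwise some $v\in V_j$ satisfies $\|v-g_\ell\|\le\alpha\|g_\ell\|/2$, and then $|u_\ell^Tv|\ge\alpha\|v\|/3>0$. Therefore $W=V_j\cap u_\ell^\perp$ has dimension at most $n-j-1$. Projecting along $v$ shows that

$$\operatorname{dist}(h,W)\le(1+3/\alpha)\operatorname{dist}(h,V_j)\qquad(h\in u_\ell^\perp). \tag{2.8}$$

Let $\ell<i<2n$ and $h=P_\ell\cdots P_{i-1}g_i\in u_\ell^\perp$. By (2.5) and (2.7),

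$$g_{i+1}=M^{-1}E_\ell h+O(\theta).$$

Each factor $P_m$ subtracts a multiple of $g_m$ from a vector of norm at most $C\|g_i\|\le C\|g_m\|$. By (2.2), the multiplier is bounded. So $h$ is a combination of $g_\ell,\dots,g_i$ with bounded coefficients, and $\operatorname{dist}(h,V_j)=O(\theta)$. By (2.8) we may take $V_{j+1}=E_\ell W$.

The case $j=n$ of the claim proves the lemma. QED.

**Theorem 2.1.** *Under Assumption A, the following are equivalent:*

*(a) the convergence is R-superlinear;*

*(b) $M_k^{2n}\varepsilon_k\to0$;*

*(c) there is $c>0$ such that $\varepsilon_k\le\exp(-c\,2^{k/(2n)})$ for all large $k$.*

**Proof.** Clearly (c) implies (a), and (a) implies (b) by (2.6). Define

$$D_k=\|As_k\|/|\det H_k|.$$

The scalar factor in the two identities (2.4) is the same, and $\|H_k^{-1}\|\le\|H_k\|^{n-1}/|\det H_k|$. Therefore

$$D_{k+1}=\frac{\|z_k\|}{\|As_k\|}D_k\le2t_kD_k,\qquad \varepsilon_k\le C\|f_k\|\le CM_k^{n-1}D_k. \tag{2.9}$$

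By Lemma 2.1,

$$D_{k+2n}\le CM_k^{2n}\Big(\max_{k\le i\le k+2n+1}\varepsilon_i\Big)D_k. \tag{2.10}$$

Assume (b). Since $M_k$ is nondecreasing, (2.10) gives $D_{k+2n}/D_k\to0$, and so $D_k^{1/k}\to0$. By (2.6), (2.9) and (2.10), there is $\Gamma>1$ such that

$$\varepsilon_k\le\Gamma^kD_k,\qquad D_{k+2n}\le\Gamma^kD_k^2$$

for large $k$. The numbers $Z_k=\Gamma^{k+2n}D_k$ then satisfy $\varepsilon_k\le Z_k\to0$ and $Z_{k+2n}\le Z_k^2$. This implies (c). QED.

**Corollary 2.1.** *Under Assumption A, each of the following implies statement (c) of Theorem 2.1:*

*(i) $H_k$ is bounded;*

*(ii) the R-factor is less than $\alpha^{2n}$;*

*(iii) $\alpha=1$;*

*(iv) the method is ICUM, and $\|f_{k+1}\|_\infty\le r\|f_k\|_\infty$ for large $k$, where $r<1/2$;*

*(v) the method is ICUM, $n=2$ and $\sum\varepsilon_k<\infty$.*

**Proof.** In cases (i) and (ii), statement (b) holds, using (2.6) for the latter.

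In case (iii), $P_k$ is an orthogonal projection, and (2.5) gives

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\frac{\|E_ky_k\|^2}{\|y_k\|^2}+\frac{\|\eta_k\|^2}{\|y_k\|^2}.$$

Hence $\sum_{i<k}t_i^2=o(k)$. By the arithmetic-geometric mean inequality and (2.9), $D_k^{1/k}\to0$. Then (a) follows from (2.6) and (2.9).

In case (iv), the pivot $j$ satisfies

$$|f_k^j|\ge\|y_k\|_\infty-\|f_{k+1}\|_\infty\ge(1-2r)\|f_k\|_\infty.$$

By (2.4), $H_{k+1}-H_k=-s_{k+1}e_j^T/f_k^j$, which is bounded because $\|s_{k+1}\|\le C\|f_k\|$. So $M_k=O(k)$ and (b) holds.

In case (v), $\|P_k\|_1=1$, as observed by Lopes and Martínez [1995, proof of Lemma 4.1]. By (2.5), $H_k$ is bounded. QED.

We now consider direct LCSU methods. Let $\mathcal A$ be an affine space of matrices that contains $B_0$ and $J(x)$ for all $x\in\Omega$. Let $x_{k+1}=x_k-B_k^{-1}f_k$, and let $B_{k+1}$ be the matrix nearest to $B_k$, in the Frobenius norm, in $\{B\in\mathcal A: Bs_k=y_k\}$. This covers Broyden's good method and its sparse and symmetric versions.

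**Theorem 2.2.** *If such a method generates an infinite sequence in $\Omega\setminus\{x_*\}$ that converges to $x_*$, then the convergence is Q-superlinear.*

**Proof.** Put $X_k=B_k-A$ and $\tau_k=\|X_ks_k\|/\|s_k\|$, and let $\bar J_k$ be the mean of $J$ on $[x_k,x_{k+1}]$. Let $\Pi$ be the orthogonal projection onto $\{X\in\mathcal A-A: Xs_k=0\}$. Then

$$X_{k+1}=\Pi X_k+(I-\Pi)(\bar J_k-A),\qquad \|(I-\Pi)X_k\|_F\ge\tau_k.$$

This gives the classical inequality

$$\|X_{k+1}\|_F^2\le\|X_k\|_F^2-\tau_k^2+n\|\bar J_k-A\|^2. \tag{2.11}$$

Suppose that $\varepsilon_k\le\rho$ for $k\ge k_0$, with $\rho$ small. Since $f_{k+1}=(\bar J_k-B_k)s_k$,

$$\varepsilon_{k+1}\le C(\tau_k+\varepsilon_k+\varepsilon_{k+1})(\varepsilon_k+\varepsilon_{k+1}). \tag{2.12}$$

Let $S_m=\sum_{k=k_0}^m\varepsilon_k^2$. Summing (2.11) and the square of (2.12), we obtain

$$\sum_{k=k_0}^{m-1}\tau_k^2\le\|X_{k_0}\|_F^2+CS_m,\qquad S_m\le\rho^2+C\rho^2\big(\|X_{k_0}\|_F^2+S_m\big),$$

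with $C$ independent of $\rho$, $k_0$ and $m$. Choose $\rho$ with $C\rho^2\le1/2$. Then $S_m$ is bounded, so $\tau_k\to0$. Now (2.12) gives $\varepsilon_{k+1}/\varepsilon_k\to0$. QED.

## 3 Convergence at a prescribed rate

**Theorem 3.1.** *Let $n\ge4$ and $\delta\in(0,1)$. Let $\rho_1\ge\rho_2\ge\dots>0$ satisfy $\liminf\rho_{i+1}/\rho_i>3/4$. There are a $C^2$ map $F:\mathbb R^n\to\mathbb R^n$, affine outside a ball, and an unbounded open set $U$ with the following properties.*

*(a) $F(0)=0$, $J(0)=I$, and $\|J(x)-I\|\le\delta$ for all $x\in\mathbb R^n$. If $\rho_i^{1/i}\to1$, then $F\in C^\infty$.*

*(b) For every $x_0\in U$, ICUM with $H_0=J(x_0)^{-1}$ generates an infinite sequence, every pivot is unique, and*

$$\lim_{i\to\infty}\frac{\|x_{2i-1}\|}{\rho_i}=\lim_{i\to\infty}\frac{\|x_{2i}\|}{\rho_i}=1.$$

*(c) If $\rho_i\to0$, Broyden's good method with the same initial data either reaches the root or converges to it Q-superlinearly.*

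By (a), the origin is the only root, and even the iteration $x\leftarrow x-F(x)$ converges from every point with factor $\delta$. Admissible sequences include $\rho_i=0.8^i$, $\rho_i=1/i$ and $\rho_i=1/\log(i+1)$. With $\rho_i\equiv1$, the proof yields ICUM sequences that converge to a point which is not a root.

Two kinds of steps will alternate. A long step reduces the last coordinate. A very short step leaves that coordinate fixed and enlarges the last row of $H_k$. The enlarged row amplifies a vanishing nonlinearity by just the amount that keeps the convergence slow.

We first describe this motion without reference to the pivot rule. Write $x=(\xi,\phi)$ with $\xi\in\mathbb R^{n-1}$. Let $\phi_0>\phi_1>\dots>0$ and $r_i=\phi_{i+1}/\phi_i$. Suppose that $b_i,v_i\in\mathbb R^{n-1}$ and $c\in\mathbb R$ satisfy $v_i\to0$ and

$$b_i^Tv_{i+1}=c,\quad b_i^Tv_i=c+r_i\quad(i\ge0),\qquad b_i^Tv_{i-1}=c+r_i\quad(i\ge1). \tag{3.1}$$

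Fix a smooth function $\chi$ with compact support in $(0,1)$ and integral 1. Define $q:\mathbb R\to\mathbb R^{n-1}$ and $F_0$ by

$$q(0)=0,\qquad q'(t)=\sum_{i\ge0}v_{i+1}\,\chi\Big(\frac{t-\phi_{i+1}}{\phi_i-\phi_{i+1}}\Big),\qquad F_0(\xi,\phi)=(\xi+q(\phi),\phi). \tag{3.2}$$

Then $F_0(0)=0$ and $F_0'(0)=I$. The terms of the sum have disjoint supports, so

$$F_0\in C^{\ell+1}\quad\text{if}\quad\|v_{i+1}\|=o\big((\phi_i-\phi_{i+1})^\ell\big). \tag{3.3}$$

Put $\xi_i=\phi_iv_i-q(\phi_i)$ and $p_i=\phi_{i-1}(v_i-v_{i-1})$. Since $q(\phi_{i-1})-q(\phi_i)=(\phi_{i-1}-\phi_i)v_i$, we have

$$\xi_i-\xi_{i-1}=p_i,\qquad\|\xi_i\|\le2\phi_i\sup_{\ell\ge i}\|v_\ell\|. \tag{3.4}$$

**Lemma 3.1.** *Assume (3.1), and for $i\ge1$ define*

$$x_{2i-1}=(\xi_{i-1},\phi_i),\qquad x_{2i}=(\xi_i,\phi_i),$$

$$H_{2i-1}=\begin{pmatrix}I&-v_i\\-b_{i-1}^T&1+c\end{pmatrix},\qquad H_{2i}=\begin{pmatrix}I&-v_i\\-b_i^T&1+c\end{pmatrix}.$$

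*For the system $F_0$ and every $k\ge1$, the matrix $H_k$ is nonsingular, $s_k=-H_kf_k$ and $H_{k+1}y_k=s_k$. Moreover,*

$$y_{2i-1}=(p_i,0),\qquad y_{2i}=(\phi_{i+1}-\phi_i)(v_{i+1},1), \tag{3.5}$$

*and (2.3) holds with $u_{2i-1}$ parallel to $(b_i-b_{i-1},0)$ and $u_{2i}=e_n$.*

**Proof.** We have $f_{2i-1}=(\phi_iv_i-p_i,\phi_i)$ and $f_{2i}=\phi_i(v_i,1)$, which gives (3.5). By (3.1), $b_i^Tp_i=0$ and $b_{i-1}^Tp_i=-\phi_i$. Using (3.1) again,

$$H_{2i-1}f_{2i-1}=\big(-p_i,\;-c\phi_i-\phi_i+(1+c)\phi_i\big)=(-p_i,0)=-s_{2i-1},$$

$$H_{2i}f_{2i}=\big(0,(1-r_i)\phi_i\big)=-s_{2i},$$

$$H_{2i}(p_i,0)=(p_i,0),\qquad H_{2i+1}(v_{i+1},1)=(0,1).$$

The last two identities are the secant equations. Also $\det H_{2i-1}=1$ and $\det H_{2i}=1-r_i\ne0$. Finally, $H_{k+1}-H_k$ has the form $vu_k^T$ with the stated $u_k$, and $u_k^Ty_k\ne0$ because $(b_i-b_{i-1})^Tp_i=\phi_i$ and $\phi_{i+1}\neq\phi_i$. QED.

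**Proof of Theorem 3.1.** We use a large integer parameter $m$. Constants $C$ are independent of $m$ and $i$.

*The last coordinate.* For $i\ge m$ put $\phi_i=(1+1/i)\rho_i$. If $m$ is large, then

$$3/4<r_i<1,\qquad\phi_i-\phi_{i+1}\ge\frac{\rho_i}{i(i+1)}\qquad(i\ge m). \tag{3.6}$$

For $i=m-1,\dots,0$, define $r_i=\frac45r_{i+2}$ and $\phi_i=\phi_{i+1}/r_i$. Put $\kappa=(4/5)^{m/4}$. Then

$$r_i\le\kappa^2(5/4)^{i/2}\quad(i\ge0),\qquad \omega_i:=\frac{r_{i+1}}{r_{i-1}}\in\Big(\frac34,\frac43\Big)\quad(i\ge1). \tag{3.7}$$

*The vectors.* For any integer $i$, let $e_{[i]}$ be the canonical vector of $\mathbb R^{n-1}$ whose index belongs to $\{1,2,3\}$ and is congruent to $i$ modulo 3. With $\lambda=-4/3$ and $\gamma_i=\kappa\lambda^i(1-\lambda^{-3})$, define

$$b_i=\kappa\lambda^i\big(e_{[i]}+\lambda^{-1}e_{[i-1]}+\lambda^{-2}e_{[i-2]}\big), \tag{3.8}$$

$$\gamma_iv_i=r_ie_{[i]}-\lambda^{-2}r_{i+1}e_{[i-1]}+\lambda^{-1}(r_{i+1}-r_i)e_{[i-2]}. \tag{3.9}$$

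Then $b_i-b_{i-1}=\gamma_ie_{[i]}$, and

$$\gamma_iv_{i-1}=(r_i-r_{i-1})e_{[i]}+\lambda r_{i-1}e_{[i-1]}-\lambda^{-1}r_ie_{[i-2]}. \tag{3.10}$$

Taking scalar products with (3.8) gives $b_i^Tv_i=b_i^Tv_{i-1}=r_i$. Also $b_{i-1}^Tv_i=r_i-\gamma_ie_{[i]}^Tv_i=0$. So (3.1) holds with $c=0$. From (3.7) and $r_i<1$ we get

$$\|b_0\|\le C\kappa,\qquad\|v_i\|\le C\kappa(6/7)^i,\qquad\|v_i\|\le C\kappa^{-1}(3/4)^i. \tag{3.11}$$

The hypothesis on $\rho_i$ gives $i^2(3/4)^i/\rho_i\to0$. By (3.3), (3.6) and (3.11), $F_0\in C^2$. In the same way, $F_0\in C^\infty$ if $\rho_i^{1/i}\to1$.

*The pivots.* For large $m$ we have $\|v_i\|_\infty<1$ for all $i$. By (3.5), the unique pivot of step $2i$ is $n$. Subtracting (3.10) from (3.9) gives

$$p_i=\frac{\phi_i}{\gamma_i}\Big(e_{[i]}+\Big(\frac43-\frac9{16}\omega_i\Big)e_{[i-1]}-\frac34\omega_ie_{[i-2]}\Big).$$

By (3.7), the last two coefficients in the parentheses have modulus less than 1. So the unique pivot of step $2i-1$ is the index of $e_{[i]}$. These are exactly the columns that change in Lemma 3.1. Hence $(x_k,H_k)_{k\ge1}$ is an ICUM sequence for $F_0$. By (3.4) and (3.6), it has the asymptotic behavior stated in (b).

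*The system.* Let $\Lambda(x)=H_1^{-1}(x-x_1)$. Fix a smooth $\vartheta:\mathbb R^n\to[0,1]$ that equals 1 for $\|x\|\le1$ and 0 for $\|x\|\ge2$. Define

$$F(x)=\vartheta(x/R)F_0(x)+\big(1-\vartheta(x/R)\big)\Lambda(x),\qquad R>\sup_{k\geq1}\|x_k\|.$$

By (3.11), $F_0'$ and $\Lambda'$ are within $C\kappa$ of $I$. Since $q$ is bounded, $\|F_0(x)-\Lambda(x)\|\le C\kappa\|x\|+K$, with $K$ independent of $x$ and $R$. Therefore

$$\|J(x)-I\|\le C\kappa+CK/R.$$

We take $R\ge K/\kappa$. Then (a) holds for large $m$.

*The starting points.* Let $U$ be the set of points $x_0'$ with $\|x_0'\|>2R$ for which $y_0'=f_1-\Lambda(x_0')$ satisfies

$$|e_1^Ty_0'|>\max\{T,|e_2^Ty_0'|,\dots,|e_n^Ty_0'|\},$$

where $T$ is large. This set is open and unbounded. Primes will denote the ICUM sequence that starts at $x_0'\in U$ with $H_0'=J(x_0')^{-1}=H_1$.

The first step gives $x_1'=x_1$ and has pivot 1. By (2.3), $H_1'$ differs from $H_1$ only in column 1, and

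$$s_1'=ts_1,\qquad t=1-e_1^Tf_1/e_1^Ty_0'.$$

For large $T$, the number $t$ is as close to 1 as we wish. As $F_0$ is affine in $\xi$, we get $y_1'=ty_1$, whose pivot is again 1.

Now $H_2'$ and $H_2$ agree outside column 1 and satisfy the same secant equation, so $H_2'=H_2$. That equation also gives

$$x_3'=x_2'-H_2f_2'=x_1-H_2f_1=x_3.$$

The vector $y_2'=y_2+(1-t)y_1$ is close to $y_2$ and has the same last entry. So its pivot is $n$, and $H_3'=H_3$ by the second form of (2.3). The two sequences coincide from $k=3$ on. This proves (b).

*Broyden's method.* Let $\rho_i\to0$. The first step again leads to $x_1$. Define

$$\sigma_\ell=\sup\{\|J(x)-I\|:\|x\|\le2^{-\ell}\|x_1\|\},\qquad \ell\geq0.$$

We have $\|x_1\|\le C\phi_0$ and $\log(\phi_0/\phi_m)\le Cm^2$. So at most $Cm^2$ of these radii exceed $\phi_m$. For $i\ge m$, the interval $(\phi_{i+1},\phi_i]$ contains at most one of them. By (3.2) and (3.11), $\sum\sigma_\ell^2\le Cm^2\kappa^2$, which tends to zero as $m\to\infty$.

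Assume, as we may, that $\|J(x)-I\|\le1/5$ everywhere. A step taken with $\|B_k-I\|\le1/5$ then at least halves the error. As long as the error is halved, (2.11) gives

$$\|B_k-I\|_F^2\le C\kappa^2+n\sum\sigma_\ell^2\le1/25$$

for large $m$. By induction the iterates converge, and Theorem 2.2 proves (c). QED.

The same lemma shows that case (iii) of Corollary 2.1 does not extend to any smaller $\alpha$.

**Theorem 3.2.** *Let $n\ge3$, $\alpha\in(0,1)$ and $\rho\in(\sqrt\alpha,1)$. There is a $C^2$ system with $F(0)=0$ and $J(0)=I$ for which Algorithm 2.1, with suitable initial data and admissible vectors $u_k$, converges to 0 with R-factor $\rho$.*

**Proof.** Identify a plane of $\mathbb R^{n-1}$ with $\mathbb C$, so that $b^Tv=\operatorname{Re}(\bar bv)$. Put $r=\rho^2$ and $\phi_i=r^i$. Let $\zeta$ be a nonreal number with $|\zeta|=1/\alpha$ and $\operatorname{Re}\zeta=1$. The numbers $\zeta-1$ and $1-1/\zeta$ are linearly independent over $\mathbb R$. So there is $v\in\mathbb C$ whose scalar products with them are 0 and $r$, respectively.

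The vectors $b_i=\kappa\zeta^i$ and $v_i=\kappa^{-1}\bar\zeta^{-i}v$ satisfy (3.1) with $c=\operatorname{Re}v-r$. Since $\alpha<r$, (3.3) gives $F_0\in C^2$.

The vector $p_i$ is orthogonal to $b_i$. Hence the cosine of its angle with $b_i-b_{i-1}=(1-1/\zeta)b_i$ has modulus

$$|\operatorname{Im}(1-1/\zeta)|/|1-1/\zeta|=\alpha.$$

So (2.2) holds at the odd steps of Lemma 3.1. It holds at the even steps if $\kappa$ is large. By (3.4), the R-factor is $\sqrt r=\rho$. QED.

## 4 The inverse Column-Updating method when $n=3$ and $n=2$

Both constructions of this section use the following formula. Suppose that step $k-1$ has pivot $n$, and let $\bar H$ be any matrix whose first $n-1$ columns are those of $H_k$. Put $G(x)=x-\bar HF(x)$ and $\phi_k=e_n^Tf_k$. Then

$$x_{k+1}=\frac{\phi_{k-1}G(x_k)-\phi_kG(x_{k-1})}{\phi_{k-1}-\phi_k}. \tag{4.1}$$

Indeed, the secant equation gives $x_{k+1}=x_k-H_kf_k=x_{k-1}-H_kf_{k-1}$. Formula (4.1) is the affine combination of these two expressions in which the last column of $H_k$ cancels.

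Both results extend to higher dimensions by appending equations $x^j=0$ that hold at the starting point. In particular, Theorem 4.1 and Corollary 2.1(iii), (v) prove statement 3 of the Introduction.

**Theorem 4.1.** *Let $n=3$ and $\tau=(1+\sqrt5)/2$. There are a $C^2$ system with $F(0)=0$ and $J(0)=I$, and initial data, for which ICUM converges to 0 with R-factor $\tau^{-1/3}$.*

**Proof.** Put $\lambda=\tau^{5/3}$. Since $\lambda<1+\sqrt2$, there is $h\in(0,1)$ with

$$\lambda^2=h(1+h)\lambda+h^2. \tag{4.2}$$

Let $a=(h,h,1)$, $Y_1=(1,-h,h)$ and $Y_2=(-h,1,h)$. The iteration will run in cycles of four steps with pivots $3,3,3,j$, where $j$ alternates between 1 and 2.

*One cycle.* Suppose that a cycle starts at $x_0=\psi a\neq0$ with $H_0=I-ab^T$. Put

$$d=Y_j-ha,\qquad R=b^Ta,\qquad\beta=b^Td,$$

and assume that $|R|$ and $|\beta|$ are large. The third entry of $d$ is zero. We write $[\phi,\mu]$ for the vector $\psi(\phi a+\mu d/\beta)$.

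We prescribe $F(x_k)=x_k$ for $k=0,2,3,4$. Then $x_1=[R,0]$, and we prescribe $F(x_1)=[R,-pR]$, with $p$ to be determined.

Let $\bar H=I-a\bar b^T$, where $\bar b$ has the first two entries of $b$ and $\bar b^Ta=0$. Then $G([\phi,\mu])=[\mu,0]$ wherever $F(x)=x$, while $G(x_1)=[-pR,pR]$. With

$$T=\frac{pR}{R-1},\qquad S=\frac{RT}{R-T},$$

formula (4.1) gives

$$x_2=[T,-T],\qquad x_3=[S(p-1),-Sp],\qquad x_4=\Big[\frac{-ST}{T+S(1-p)},0\Big].$$

We require $y_3=x_4-x_3$ to be parallel to $Y_j=d+ha$. This means that

$$S(1-p)-\frac{ST}{T+S(1-p)}=\frac{hSp}{\beta}. \tag{4.3}$$

When $1/R=1/\beta=0$, we have $S=T=p$, and (4.3) has the simple root $p=\tau^{-2}$, which solves $(1-p)(2-p)=1$. By the implicit function theorem, (4.3) has a root $p=\tau^{-2}+O(\theta)$, where $\theta=1/|R|+1/|\beta|$.

With this root, the third entries of $x_2,x_3,x_4$ are

$$\tau^{-2}\psi,\qquad-\tau^{-3}\psi,\qquad-\tau^{-3}\psi, \tag{4.4}$$

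up to factors $1+O(\theta)$. The directions of $y_0,y_1,y_2$ are within $O(\theta)$ of that of $\pm a$, so their pivot is indeed 3. The pivot of $y_3$ is $j$. At all four steps the pivot entry of $f_k$ is nonzero, so (2.2) holds.

Since $y_2=s_2$ and only the third column has changed so far, $H_3=I-a\tilde b^T$, where $\tilde b$ has the first two entries of $b$. The equation $x_4=a\tilde b^Tx_3$ shows that $z=\tilde b^Ta$ is bounded by an absolute constant. The last update gives $H_4=I-ab_+^T$, where

$$b_+=\tilde b-(\beta+hz)e_j,\qquad b_+^Ta=z-h(\beta+hz). \tag{4.5}$$

So $(x_4,H_4)$ has the same form as $(x_0,H_0)$.

*The sequence of cycles.* At the start of cycle $i$, let $c_{i-1}$ be entry $j$ of $b$, and let $c_i$ be the other of its first two entries. Then $\beta_i=(1-h^2)c_{i-1}-h(1+h)c_i$, and (4.5) becomes

$$c_{i+1}=h(1+h)c_i+h^2c_{i-1}-hz_i,\qquad R_{i+1}=-h\beta_i+O(1).$$

Start with $\psi_0=1$, $c_{-1}=K/\lambda$, $c_0=K$ and $R_0=h(1-\lambda^{-2})K$, where $K$ is large. By (4.2), the characteristic roots of the recurrence are $\lambda$ and $-h^2/\lambda$. Since the $z_i$ are bounded, induction shows that all cycles are defined and that $c_i=K\lambda^i+O(\lambda^i)$. Up to factors $1+O(1/K)$, uniformly in $i$, it follows that

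$$\beta_i=-(\lambda-\lambda^{-1})K\lambda^i,\qquad R_i=R_0\lambda^i,\qquad|\psi_i|=\tau^{-3i}.$$

For the last relation we used (4.4) and $\sum\theta_i=O(1/K)$.

*The system.* The value of $F$ must differ from $x$ at only one point of cycle $i$. That point has third entry $\pi_i=R_i\psi_i$, and the required difference is $Q_i=-p_i\pi_id_i/\beta_i$.

Choose $K$ so that $\log_\tau R_0-1/6$ is an integer. Then

$$\log_\tau|\pi_i|=\log_\tau R_0-4i/3+O(1/K)$$

stays at distance at least $1/6-O(1/K)$ from the integers. For every other iterate $x$, the number $\log_\tau|e_3^Tx|$ is within $O(1/K)$ of an integer.

Let $\chi_1$ be smooth, with $\chi_1(1)=1$ and support in $(\tau^{-1/12},\tau^{1/12})$. For large $K$, the map

$$F(x)=x+\sum_{i\ge0}Q_i\,\chi_1(e_3^Tx/\pi_i)$$

takes all the prescribed values. The supports are disjoint and $\|Q_i\|/\pi_i^2=O(\tau^{-i/3})$. So $F\in C^2$, $F(0)=0$ and $J(0)=I$. The largest error in cycle $i$ has the exact order $\tau^{-4i/3}$, and the R-factor is $\tau^{-1/3}$. QED.

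For $n=2$, Lopes and Martínez [1995, Theorem 4.1] proved that ICUM converges R-superlinearly whenever $(x_0,H_0)$ is close enough to $(x_*,J(x_*)^{-1})$. We show that this convergence need not be Q-superlinear.

**Theorem 4.2.** *Let $n=2$. There is a $C^\infty$ system with $F(0)=0$ and $J(0)=I$ such that every neighborhood of $(0,I)$ contains initial data $(x_0,H_0)$ from which ICUM generates an infinite sequence that converges to 0, but not Q-superlinearly.*

**Proof.** We first describe a cycle of three steps with pivot 2. Let $0<b\le1/2$, $|z|\le b/10$, $\psi>0$, and

$$x_0=\psi\,(1/2,1),\qquad H_0=H(z):=\begin{pmatrix}1&0\\-b&1-z\end{pmatrix}.$$

We use (4.1) with $\bar H=H(0)$. Wherever $F(x)=x$, we have $G(x)=(0,b\,e_1^Tx)$. If $F$ is the identity, we find

$$x_1=(0,\phi_1),\quad\phi_1=(b/2+z)\psi,\qquad x_2=(0,\phi_2),\quad\phi_2=-\frac{b\psi\phi_1}{2(\psi-\phi_1)},\qquad x_3=0.$$

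All three steps have the unique pivot 2, condition (2.2) holds, and $H_3=H(0)$. Moreover,

$$\|x_1\|\ge(b/3)\|x_0\|. \tag{4.6}$$

Now change only the value $F(x_1)$, to $x_1+\omega$. Then $G(x_1)=-\bar H\omega$. By (4.1), the derivative of $x_3$ with respect to $G(x_1)$ at $\omega=0$ is triangular, and both of its diagonal entries equal $-\phi_2/(\phi_1-\phi_2)\ne0$. By the inverse function theorem, for every small $\psi'>0$ there is $\omega$ with $x_3=\psi'(1/2,1)$, and $\omega\to0$ as $\psi'\to0$.

The first column of the matrix has not changed, and $y_2=s_2$. Hence $H_3=H(z')$, where $z'\to0$ as $\psi'\to0$. So a new cycle can begin at any sufficiently small scale.

We build one sequence for each $b=1/m$, $m\ge2$, in stages $\ell=1,2,\dots$ that visit each $m$ infinitely often. A stage either starts sequence $m$ with $z=0$, or chooses $\omega$ for its current cycle and thereby starts its next cycle.

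To each cycle we assign an open spherical shell, centered at 0 and with positive inner radius, that contains its unperturbed points $x_0,x_1,x_2$. We also assign a closed ball around $x_1$ that lies in the shell and excludes $x_0$ and $x_2$. At stage $\ell$ we take the new scale so small that:

- the new shell is surrounded by all earlier ones and lies within distance $2^{-\ell}$ of 0;
- the perturbed point $x_2$ of the cycle just completed stays in its shell and outside its ball;
- $\omega$ is the value at $x_1$ of a smooth function supported in that ball, with $C^\ell$ norm at most $2^{-\ell}$.

Let $F$ be the identity plus the sum of these functions. Then $F\in C^\infty$, $F(0)=0$ and $J(0)=I$, and all the sequences are ICUM sequences for $F$. Each one converges to 0 and satisfies (4.6) in every cycle. Their initial data tend to $(0,I)$ as $m\to\infty$. QED.

## 5 A numerical example

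We illustrate Lemma 3.1 with $n=4$ and $\phi_i=(4/5)^i$, using (3.8) and (3.9) with $\kappa=64/91$. Then

$$v_i=\frac45\Big(-\frac34\Big)^i\Big(e_{[i]}-\frac9{16}e_{[i-1]}\Big),\qquad p_i=\Big(-\frac35\Big)^i\Big(e_{[i]}+\frac{37}{48}e_{[i-1]}-\frac34e_{[i-2]}\Big).$$

Table 1 shows one full round of pivots for the system (3.2). The entries are exact values from these formulas, not the output of a floating-point run.

| $k$ | $F_0(x_k)$ | $y_k$ | pivot |
|---|---|---|---|
| 1 | (0.12, −0.45, 0.7325, 0.8) | (−0.6, 0.45, −0.4625, 0) | 1 |
| 2 | (−0.48, 0, 0.27, 0.8) | (0.0405, −0.072, 0, −0.16) | 4 |
| 3 | (−0.4395, −0.072, 0.27, 0.64) | (0.2775, 0.36, −0.27, 0) | 2 |
| 4 | (−0.162, 0.288, 0, 0.64) | (0, −0.0243, 0.0432, −0.128) | 4 |
| 5 | (−0.162, 0.2637, 0.0432, 0.512) | (0.162, −0.1665, −0.216, 0) | 3 |
| 6 | (0, 0.0972, −0.1728, 0.512) | (−0.02592, 0, 0.01458, −0.1024) | 4 |

Table 1. Six steps of an ICUM sequence that converges only linearly.

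Every two steps, the last coordinate is multiplied by $4/5$ and $\|b_i\|$ by $4/3$. The determinant of $H_k$ alternates between 1 and $1/5$, so a safeguard based on the determinant would detect no deterioration.

## 6 Final remarks

For unit steps without restarts, at a root with a nonsingular Lipschitz Jacobian, we have shown the following.

(a) Convergence alone implies superlinear convergence for Broyden's methods. For $n\ge3$, it does so for every realization of Algorithm 2.1 if and only if $\alpha=1$.

(b) ICUM can converge arbitrarily slowly if $n\ge4$, and merely R-linearly if $n\ge3$. It is not locally Q-superlinearly convergent if $n\ge2$.

(c) A convergent sequence of Algorithm 2.1 either has R-order at least $2^{1/(2n)}$, or has unbounded matrices and R-factor at least $\alpha^{2n}$.

By (c), the norm of $H_k$ is the natural quantity for an implementation to monitor.

Our examples are specially constructed and use exact arithmetic. Theorem 3.1 is stable under changes of the starting point, but we claim no stability under changes of $F$. The examples therefore do not contradict the good average performance reported for ICUM.

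Two questions remain open. First, the slow sequences of Section 3 can be Q-linear over two steps, but not over one. For $n\ge3$, we do not know whether one-step Q-linear convergence with an arbitrary factor makes the bound on $H_k$ unnecessary; Corollary 2.1(iv) settles residual factors below $1/2$ in the maximum norm. Second, for $n=2$ we do not know whether ICUM can converge with $\sum\varepsilon_k=\infty$.

## References

Broyden, C. G. [1965]: A class of methods for solving nonlinear simultaneous equations, *Mathematics of Computation* 19, pp. 577-593.

Broyden, C. G., Dennis, J. E. and Moré, J. J. [1973]: On the local and superlinear convergence of quasi-Newton methods, *Journal of the Institute of Mathematics and its Applications* 12, pp. 223-245.

Dai, Y.-H. [2002]: Convergence properties of the BFGS algorithm, *SIAM Journal on Optimization* 13, pp. 693-701.

Dennis, J. E. and Moré, J. J. [1974]: A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation* 28, pp. 549-560.

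Dennis, J. E. and Walker, H. F. [1981]: Convergence theorems for least-change secant update methods, *SIAM Journal on Numerical Analysis* 18, pp. 949-987.

Gay, D. M. [1979]: Some convergence properties of Broyden's method, *SIAM Journal on Numerical Analysis* 16, pp. 623-630.

Greenbaum, A., Pták, V. and Strakoš, Z. [1996]: Any nonincreasing convergence curve is possible for GMRES, *SIAM Journal on Matrix Analysis and Applications* 17, pp. 465-469.

Liu, B., Li, C. and Wen, Z. [2026]: The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

Lopes, V. L. R. and Martínez, J. M. [1995]: Convergence properties of the inverse Column-Updating method, *Optimization Methods and Software* 6, pp. 127-144.

Martínez, J. M. [2000]: Practical quasi-Newton methods for solving nonlinear systems, *Journal of Computational and Applied Mathematics* 124, pp. 97-121.

Martínez, J. M. and Zambaldi, M. C. [1992]: An inverse column-updating method for solving large-scale nonlinear systems of equations, *Optimization Methods and Software* 1, pp. 129-140.
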